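\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hp}{\hat p}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\acc}{\textsf{accept}}
\newcommand{\rej}{\textsf{reject}}
\newcommand{\ina}{\textsf{inaccurate}}

\title{A Short Proof of the Optimal Bounds for\\ Augmented Testing of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of deciding whether two distributions $p$ and $q$ over $[n]$ are equal or $\epsilon$-far, given an untrusted prediction of $p$ with suggested error $\alpha$. Aliakbarpour, Indyk, Rubinfeld, and Silwal showed that its sample complexity is $\Theta(n^{2/3}\alpha^{1/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$. We give a short proof of this theorem that assumes no earlier result on distribution testing. The upper bound applies one variance inequality twice. The lower bound obtains both terms from one random instance and one identity for Poisson probabilities. Their tight bounds for augmented identity and uniformity testing follow in a few further paragraphs.
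\end{abstract}

\section{Introduction}

Distribution testing asks how many samples are needed to tell whether an unknown distribution has a property or is far from having it. Its basic question is whether $p=q$. This is \emph{closeness testing} if both distributions are unknown, \emph{identity testing} if $q$ is known, and \emph{uniformity testing} if $q$ is uniform. Over a domain of size $n$ and at distance $\epsilon$, the first problem takes $\Theta(n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$ samples~\cite{CDVV14}, and the other two take $\Theta(\sqrt n/\epsilon^2)$~\cite{Pan08,VV14}.

Aliakbarpour, Indyk, Rubinfeld, and Silwal~\cite{AIRS24} determined how these bounds change when the tester also holds a prediction $\hp$ of $p$ that may be wrong. Their proof draws on much of the classical theory. For closeness testing, the algorithm calls an $\ell_2$-norm estimator and an $\ell_2$ tester. The lower bound is assembled from three arguments: a reduction from uniformity testing, a reduction from standard closeness testing, and a moment calculation that verifies the hypotheses of Valiant's wishful thinking theorem~\cite{Val11}.

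In this work, we prove the same bounds directly. We use only the inequalities of Markov, Chebyshev, and Cauchy--Schwarz, and two textbook facts recalled in Appendix~\ref{app}. The classical bounds above come out as the cases $\alpha=1$ and $\alpha=0$.

\subsection{Problem formulation}

We work in the model of~\cite{AIRS24}.

\begin{definition}[Augmented tester]\label{def}
An \emph{$(\alpha,\epsilon,\delta)$-augmented closeness tester} is given $n,\alpha,\epsilon,\delta$, an explicit distribution $\hp$ over $[n]$, and samples from $p$ and $q$. It answers \acc, \rej, or \ina. For all $p,q,\hp$, we require:
\begin{itemize}
\item if $\tv(p,\hp)\le\alpha$, then $\Pr[\ina]\le\delta/2$;
\item if $p=q$, then $\Pr[\rej]\le\delta/2$;
\item if $\tv(p,q)>\epsilon$, then $\Pr[\acc]\le\delta/2$.
\end{itemize}
In \emph{identity} testing, $q$ is given explicitly. In \emph{uniformity} testing, $q$ is the uniform distribution $U$.
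\end{definition}

\begin{remark}
We allow every fixed $\delta\in(0,2/3)$. This is the whole nontrivial range, since a uniformly random answer satisfies the definition once $\delta\ge2/3$. We therefore read the value $2/3$ in the statements of~\cite{AIRS24} as a success probability.
\end{remark}

\subsection{Our results}

We give new proofs of the following two theorems of~\cite{AIRS24}. Table~\ref{tab} compares the ingredients.

\begin{theorem}[Informal version of Theorem~\ref{thm:close}]
Augmented closeness testing has sample complexity $\Theta(n^{2/3}\alpha^{1/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:id}]
Let $d=\tv(q,\hp)$. Augmented identity and uniformity testing have sample complexity $\Theta(\sqrt n/\epsilon^2)$ if $d\le\alpha$, and $\Theta(\min\{1/(d-\alpha)^2,\sqrt n/\epsilon^2\})$ if $d>\alpha$.
\end{theorem}

Our lower bounds cover $\epsilon$ and $d$ up to any fixed constant below $1$. For comparison, the moment calculation in~\cite{AIRS24} assumes $\epsilon<1/6$, and the uniformity lower bound there assumes $d\le1/2$. No constant in the lower bounds can remain valid as $\epsilon$ or $d$ tends to $1$ (Remarks~\ref{rem:eps} and~\ref{rem:d}). The separate procedure of~\cite{AIRS24} for searching over $\alpha$ is not needed for these theorems, and we do not revisit it.

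\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{What each proof relies on.}\label{tab}
\begin{tabular}{|l|p{6.4cm}|p{5.2cm}|}
\hline
Bound & Proof in~\cite{AIRS24} & This paper\\
\hline
Closeness, upper & Flattening, two norm estimates~\cite{GR11}, an $\ell_2$ tester~\cite{CDVV14,ADKR19} & Weights, Lemma~\ref{lem:var}\\
\hline
Closeness, lower & Lower bounds of~\cite{Pan08} and~\cite{CDVV14}, wishful thinking~\cite{Val11} & One instance, Lemma~\ref{lem:block}\\
\hline
Identity, upper & A standard tester, the Scheff\'e set & The case $\alpha=0$, the Scheff\'e set\\
\hline
Identity, lower & Lower bound of~\cite{Pan08}, a three-way coupling & The case $\alpha=0$, a sum of three probabilities\\
\hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Augmented testing:} We know of no other proof of the closeness theorem of~\cite{AIRS24}. The nearest later work, by Aliakbarpour, Azizi, and Stevens~\cite{AAS26}, treats augmented independence testing. It keeps the norm estimator and the $\ell_2$ tester as subroutines. Its lower bound combines a reduction with a mutual information argument. We borrow four ideas from~\cite{AIRS24}:
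\begin{itemize}
\item their augmented version of the flattening of Diakonikolas and Kane~\cite{DK16}, followed by a check of the flattened norm;
\item hiding heavy elements of total mass about $\alpha$ behind a uniform prediction;
\item the Scheff\'e set test for identity;
\item the use of three hard distributions for uniformity.
\end{itemize}

\paragraph{Test statistics:} Products of two independent count differences, weighted by a third sample, were used by Lam-Weil, Carpentier, and Sriperumbudur~\cite{LCS19}. Our variance bound is a split-sample counterpart of the $\ell_2$ analysis in~\cite{CDVV14}. For closeness testing without predictions, other simple testers and analyses appear in~\cite{DGKPP21,CS22}.

\paragraph{Lower bound techniques:} The use of heavy elements to mask light ones goes back to~\cite{BFRSW13,Val11}. Choosing them independently and normalizing afterwards follows~\cite{DK16}, where the analysis bounds mutual information. Kumar, Pote, and Scarlett~\cite{KPS26} bound a $\chi^2$ divergence for heavy and light pairs in likelihood-free testing. Expanding such a divergence over two independent copies of a perturbation is Ingster's method~\cite{IS03}, used for uniformity in~\cite{Pan08}. Our contribution is to combine these ideas so that one closed-form calculation, with a free reference measure, covers every regime.

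\subsection{Notation and organization}

\paragraph{Notation:} We write $x_+=\max\{x,0\}$ and $\tv(p,q)=\sum_i(p_i-q_i)_+=\frac12\|p-q\|_1$. Also, $\chi^2(P'\|P)=\sum_x(P'(x)-P(x))^2/P(x)$. The \emph{histogram} of a sample is the vector counting the occurrences of each element. A tester \emph{uses $s$ samples} if it draws at most $s$ from each unknown distribution. Throughout,
\[
s_1=\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}},\qquad s_2=\frac{\sqrt n}{\epsilon^2}.
\]

\paragraph{Organization:} Section~\ref{sec:over} outlines the arguments. Section~\ref{sec:close} treats closeness testing. Section~\ref{sec:id} deduces the bounds for identity and uniformity testing.

\section{Overview of our proofs}\label{sec:over}

\paragraph{Upper bound for augmented closeness testing:} We discount elements that are heavy under $\hp$ or in a preliminary sample. This defines a weighted inner product. The inner product of two independent histograms of $p$ estimates the weighted norm of $p$. The same expression, applied to differences of histograms, estimates the weighted distance between $p$ and $q$. One lemma controls both estimates. The norm of $q$ is never estimated, because it is at most the norm of $p$ plus the distance.

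\paragraph{Lower bound for augmented closeness testing:} We cut the domain into small blocks and make each one heavy independently with probability $\beta$. The distributions differ only inside light blocks. With Poisson sampling, the blocks are independent, so it suffices to bound one block's $\chi^2$ divergence. Its denominator is a mixture of a light and a heavy law. If we keep only one of the two, the sum can be evaluated exactly. The light law gives $s_2$, and the heavy law gives $s_1$.

\paragraph{Bounds for augmented identity testing:} A known distribution is a perfect prediction of itself, so the case $\alpha=0$ supplies the term $\sqrt n/\epsilon^2$ in both directions. The term $1/(d-\alpha)^2$ is the cost of estimating the mass of one set.

\section{Augmented closeness testing}\label{sec:close}

\begin{theorem}\label{thm:close}
Fix $\delta\in(0,2/3)$ and $\kappa\in(0,1)$. Let $n\ge2$, $\alpha\in[0,1]$, and $\epsilon\in(0,1)$. There is an $(\alpha,\epsilon,\delta)$-augmented closeness tester that uses $O_\delta(s_1+s_2)$ samples. If $\epsilon\le\kappa$, every such tester needs $\Omega_{\delta,\kappa}(s_1+s_2)$ samples, even under the promise that $\tv(p,\hp)\le\alpha$.
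\end{theorem}

We prove the upper bound in Section~\ref{sec:ub} and the lower bound in Section~\ref{sec:lb}.

\subsection{Upper bound for closeness testing}\label{sec:ub}

\subsubsection{A variance bound}

Given weights $m_1,\dots,m_n\ge1$, let $\langle x,y\rangle=\sum_i x_iy_i/m_i$ and $\|x\|^2=\langle x,x\rangle$.

\begin{lemma}\label{lem:var}
Let $D,D'$ be i.i.d.\ random vectors in $\mathbb R^n$ with mean $z$, and let $\mu=\|z\|^2$. Suppose that $\ell\in[0,\infty)^n$ satisfies
\begin{equation}\label{eq:proxy}
\Var\Big[\sum_i f_iD_i\Big]\le\sum_i f_i^2\ell_i\qquad\text{for all }f\in\mathbb R^n.
\end{equation}
Then $\E\langle D,D'\rangle=\mu$. Moreover, if $M>0$ and $\eta\in(0,1]$ satisfy $\mu\le M$ and $\|\ell\|\le\eta M$, then
\[
\Pr\big[\,|\langle D,D'\rangle-\mu|\ge M/2\,\big]\le12\eta .
\]
\end{lemma}

\begin{proof}
The mean follows from independence. Condition on $D'$, and apply \eqref{eq:proxy} to both terms in the law of total variance. Since $\E D_i^2\le\ell_i+z_i^2$, we get
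\[
\Var\langle D,D'\rangle\le\sum_i\frac{\ell_i(\ell_i+z_i^2)}{m_i^2}+\sum_i\frac{\ell_iz_i^2}{m_i^2}\le\|\ell\|^2+2\|\ell\|\mu\le3\eta M^2 .
\]
The middle step uses $m_i\ge1$, which also gives $\ell_i/m_i\le\|\ell\|$. Chebyshev's inequality finishes the proof.
\end{proof}

Let $X$ be the histogram of $s$ samples from $p$. Then $\sum_if_iX_i$ is a sum of $s$ independent terms, each with second moment $\sum_if_i^2p_i$. So \eqref{eq:proxy} holds for $D=X$, with $z=\ell=sp$. If $Y$ is an independent histogram of $s$ samples from $q$, it holds for $D=X-Y$, with $z=s(p-q)$ and $\ell=s(p+q)$.

\subsubsection{The algorithm}

\begin{algorithm}[ht]
\caption{An augmented closeness tester with sample parameter $s$}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets\delta/24$,\quad $t\gets\min\{s,n\}$,\quad $\tau\gets s^2\epsilon^2/n$,\quad $\rho\gets(\eta\tau/3)^2$
\State Draw a histogram $F$ of $t$ samples from $p$, and set $m_i\gets1+n\hp_i+F_i$ for each $i$.
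\State Draw histograms $X,X'$ from $p$ and $Y,Y'$ from $q$, each of $s$ fresh samples.
\State $R\gets\langle X,X'\rangle$,\quad $T\gets\langle X-Y,X'-Y'\rangle$
\State \textbf{if} $R>\rho/2$ \textbf{then return} \ina
\State \textbf{if} $T>\tau/2$ \textbf{then return} \rej\ \textbf{else return} \acc
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $3s$ samples, so the next proposition gives the upper bound in Theorem~\ref{thm:close}.

\begin{proposition}\label{prop:ub}
If $s\ge3\eta^{-3/2}\max\{s_1,s_2\}$, then Algorithm~\ref{alg} is an $(\alpha,\epsilon,\delta)$-augmented closeness tester.
\end{proposition}

\begin{proof}
The choice of $s$ gives $\tau\ge(s/s_2)^2\ge9/\eta^2$, and hence $\rho\ge9/\eta^2$.

\paragraph{Wrong answers are rare:} Fix the weights, and let $\hp$ be arbitrary.

Suppose first that $\|sp\|^2\ge\rho$. Apply Lemma~\ref{lem:var} to $D=X$ with $M=\|sp\|^2$. This is allowed because $\|\ell\|=\sqrt M\le\eta M$. Except with probability $12\eta=\delta/2$, we get $R>M/2\ge\rho/2$, and the algorithm neither accepts nor rejects.

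Suppose instead that $\|sp\|^2<\rho$. Let $\mu=\|s(p-q)\|^2$ and $M=\max\{\mu,\tau\}$. By the triangle inequality and $M\ge9/\eta^2$,
\[
\|s(p+q)\|\le2\|sp\|+\sqrt\mu\le\tfrac23\eta M+\sqrt M\le\eta M .
\]
Lemma~\ref{lem:var} for $D=X-Y$ gives $|T-\mu|<M/2$, except with probability $\delta/2$. Assume this holds. If $p=q$, then $\mu=0$, so $T<\tau/2$ and the algorithm does not reject. If $\tv(p,q)>\epsilon$, then Cauchy--Schwarz and $\sum_im_i=2n+t\le3n$ give
\[
\mu\ge\frac{s^2\|p-q\|_1^2}{3n}>\tau .
\]
So $T>\mu/2>\tau/2$ and the algorithm does not accept.

\paragraph{Accurate predictions are rarely refused:} Suppose $\tv(p,\hp)\le\alpha$. Let $\Delta_i=(p_i-\hp_i)_+$, so that $\sum_i\Delta_i\le\alpha$. Since $F_i$ is binomial,
\[
\E\Big[\frac{(t+1)p_i}{F_i+1}\Big]=\sum_{k=0}^t\binom{t+1}{k+1}p_i^{k+1}(1-p_i)^{t-k}\le1 .
\]
Therefore
\[
\E\Big[\frac{p_i^2}{m_i}\Big]\le\E\Big[\frac{p_i\hp_i}{m_i}+\frac{\Delta_ip_i}{m_i}\Big]\le\frac{p_i}{n}+\frac{\Delta_i}{t}.
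\]
Summing over $i$ and using $1/t\le1/s+1/n$, we obtain $\E R=\E\|sp\|^2\le2s^2/n+\alpha s$. As $R\ge0$, Markov's inequality yields
\[
\Pr[R>\rho/2]\le\frac{18}{\eta^2}\cdot\frac{2s^2/n+\alpha s}{\tau^2}
=\frac{18}{\eta^2}\left(2\Big(\frac{s_2}{s}\Big)^2+\Big(\frac{s_1}{s}\Big)^3\right)\le6\eta<\frac\delta2 .\qedhere
\]
\end{proof}

\subsection{Lower bound for closeness testing}\label{sec:lb}

The lower bound follows from one family of hard instances.

\begin{proposition}\label{prop:hard}
For all $\gamma,\kappa\in(0,1)$ there is $c>0$ with the following property. Let $n\ge2$, $\alpha\in[0,1]$, and $\epsilon\in(0,\kappa]$, and let $s$ be an integer with $1\le s\le c\max\{s_1,s_2\}$. Then there is a random pair $(p,q)$ of distributions over $[n]$ such that:
\begin{enumerate}
\item[(a)] With probability at least $1-\gamma$, both $\tv(p,U)\le\alpha$ and $\tv(p,q)>\epsilon$. If $\alpha=0$, both hold always.
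\item[(b)] The mixtures $\E[p^{\otimes s}\otimes p^{\otimes s}]$ and $\E[p^{\otimes s}\otimes q^{\otimes s}]$ are within total variation distance $2\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:close}]
Define $\gamma>0$ by $5\gamma=1-3\delta/2$, and consider a tester that uses $s$ samples.

First, $s\ge1$. To see this, let $p=\hp$ be a point mass, and let $q$ be the same or another point mass. Without samples the tester behaves identically in both cases. Each of its three answers then has probability at most $\delta/2<1/3$, which is impossible.

Now suppose $s\le c\max\{s_1,s_2\}$. Take $\hp=U$ and the pair from Proposition~\ref{prop:hard}. By (a), the tester accepts $(p,p)$ with probability at least $1-\delta-\gamma$, and it accepts $(p,q)$ with probability at most $\delta/2+\gamma$. These differ by at least $3\gamma$, contradicting (b). We used the tester's guarantees only on inputs with $\tv(p,\hp)\le\alpha$.
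\end{proof}

\subsubsection{The calculation for one block}

Fix a block size $r$ and a rate $\lambda>0$. For $h>0$, let $G_h$ be the law of $2r$ independent $\Poi(h)$ variables. For $\xi\in[-1,\infty)^r$, let $L_\xi$ be the law of $2r$ independent Poisson variables with means
\[
\lambda,\dots,\lambda,\quad\lambda(1+\xi_1),\dots,\lambda(1+\xi_r).
\]
In particular, $L_0=G_\lambda$.

\begin{lemma}\label{lem:block}
Let $\xi$ be random with $\E\xi=0$. Suppose that $\sum_i\xi_i=0$ and $\sum_i\xi_i^2\le\omega$ always hold. If $\lambda^2\omega/h\le1$, then
\[
\sum_x\frac{\big(\E L_\xi(x)-G_\lambda(x)\big)^2}{G_h(x)}\le e^{2r(\lambda-h)^2/h}\Big(\frac{\lambda^2\omega}{h}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi_a(k)=e^{-a}a^k/k!$. The exponential series gives
\[
\sum_{k\ge0}\frac{\pi_a(k)\pi_{a'}(k)}{\pi_h(k)}=e^{h-a-a'+aa'/h}=e^{(a-h)(a'-h)/h}.
\]
Multiply this identity over the $2r$ coordinates. For any $\xi,\xi'$ whose entries sum to zero, the linear terms cancel, leaving
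\[
\sum_x\frac{L_\xi(x)L_{\xi'}(x)}{G_h(x)}=\Gamma e^{Z},\qquad\text{where}\quad\Gamma=e^{2r(\lambda-h)^2/h},\quad Z=\frac{\lambda^2}{h}\sum_i\xi_i\xi_i'.
\]
This equals $\Gamma$ if either vector is zero. Expanding the square, the sum in the lemma is therefore exactly $\Gamma(\E e^Z-1)$, where $\xi'$ is an independent copy of $\xi$. Now $\E Z=0$ and $|Z|\le\lambda^2\omega/h\le1$, so $\E e^Z-1\le\E Z^2\le(\lambda^2\omega/h)^2$.
\end{proof}

\subsubsection{The hard instance}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $b\ge2$ be the least integer with $(1-1/b)^2>\epsilon$, and let $\theta=\min\{1,5\epsilon\}$. Then
\begin{equation}\label{eq:theta}
\theta(1-1/b)^2>\epsilon .
\end{equation}
We have $b=2$ when $\epsilon<1/4$, and $b$ is always bounded in terms of $\kappa$. So we may take $c$ as small as we like in terms of $b$ and $\gamma$. If $n<b$, then $\epsilon\ge1/4$ and $\max\{s_1,s_2\}<16b$, so for small $c$ there is no admissible $s$. Hence assume $n\ge b$, and partition $[n]$ into blocks with sizes in $[b,2b)$.

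\paragraph{Setting up parameters:} Let $K=16/\gamma$ and $\lambda=Ks/n$.
\begin{itemize}
\item If $s_1\le s_2$, set $\beta=0$, $h=\lambda$, and $w=1$. Here $\epsilon^2\lambda\le Kc$.
\item If $s_1>s_2$, set $\beta=\gamma\alpha\lambda/b$, $h=1$, and $w=\beta$. Here $\alpha>0$, and $s_1^3=\alpha ns_2^2$ implies $s_1<n$. So $\lambda\le Kc\le1$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:small}
\epsilon^2\lambda^2/h\le Kc\qquad\text{and}\qquad(\lambda-h)^2/h\le1 .
\end{equation}

\paragraph{Constructing the distributions:} We define vectors $u,v$ independently on each block. With probability $\beta$ the block is \emph{heavy}, and $u_i=v_i=1$ on it. Otherwise it is \emph{light}. In a light block of size $r$, choose an element $j$ uniformly at random, and set
\[
u_i=\lambda,\qquad v_i=\lambda(1+\xi_i),\qquad\xi_i=\theta\big(r\,\mathbf 1[i=j]-1\big).
\]
Then $\xi_i\ge-1$, $\E\xi=0$, and $\sum_i\xi_i=0$. Also $\sum_i\xi_i^2=\theta^2r(r-1)\le\omega$, where $\omega=100b^2\epsilon^2$. The vectors $u$ and $v$ have the same sum $W$. Heavy blocks occur only when $\lambda\le1$, so $W\ge\lambda n=Ks$. Let $p=u/W$ and $q=v/W$.

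\paragraph{Proof of (a):} Let $H$ be the union of the heavy blocks. Then $\E\,p(H)\le\E|H|/(\lambda n)=\beta/\lambda$. By Markov's inequality, $p(H)\le\alpha/b$ with probability at least $1-\gamma$. If $\beta=0$, and in particular if $\alpha=0$, this holds always.

Assume $p(H)\le\alpha/b$. Light elements have $p_i\le1/n$, so $\tv(p,U)\le p(H)\le\alpha$. A light block $B$ contributes $\theta(1-1/|B|)\,p(B)$ to $\tv(p,q)$. By \eqref{eq:theta},
\[
\tv(p,q)\ge\theta(1-1/b)(1-p(H))>\epsilon .
\]

\paragraph{Proof of (b):} Consider two experiments that draw $(u,v)$ and then reveal $2n$ independent Poisson counts. The means are $(u,u)$ in the first experiment and $(u,v)$ in the second. In each experiment the blocks are independent. The counts in a block have respective laws
\[
P=\beta G_1+(1-\beta)G_\lambda\qquad\text{and}\qquad P'=\beta G_1+(1-\beta)\,\E L_\xi .
\]
The heavy terms cancel in $P'-P$, and $P\ge wG_h$ pointwise. By \eqref{eq:small}, Lemma~\ref{lem:block} applies for small $c$ and gives
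\[
\chi^2(P'\|P)\le\frac1w\sum_x\frac{\big(\E L_\xi(x)-G_\lambda(x)\big)^2}{G_h(x)}\le\frac{C\epsilon^4\lambda^4}{wh^2},\qquad C=e^{4b}(100b^2)^2 .
\]
There are at most $n$ blocks. By Fact~\ref{fact:chi}, the squared total variation distance between the experiments is at most
\[
\frac{Cn\epsilon^4\lambda^4}{wh^2}=
\begin{cases}
CK^2\,(s/s_2)^2&\text{if }s_1\le s_2,\\[1mm]
(Cb/\gamma)K^3\,(s/s_1)^3&\text{if }s_1>s_2.
\end{cases}
\]
For small $c$, this is at most $\gamma^2$.

It remains to pass to $s$ samples. List the points of each of the two count vectors in random order and keep the first $s$, declaring failure if there are too few. Given $(u,v)$, each list has length $\Poi(W)$ with $W\ge Ks\ge2s$. By Chebyshev's inequality, it is too short with probability at most $4/W\le\gamma/4$. By Fact~\ref{fact:poi}, the output in each experiment is then within $\gamma/2$ of the corresponding mixture in (b). Applying the same procedure to both experiments cannot increase their distance. So the mixtures are within $\gamma+\gamma/2+\gamma/2=2\gamma$.
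\end{proof}

\begin{remark}[The dependence on $\kappa$ is necessary]\label{rem:eps}
Let $\eta=\delta/24$ and $s=\lceil\sqrt n/\eta\rceil$, and suppose $1-\epsilon\le\eta/s$. Draw $s$ samples from each distribution, accept if the two samples share an element, and reject otherwise. If $p=q$, apply Lemma~\ref{lem:var} with unit weights and $M=\mu\ge s^2/n$. It shows that we accept except with probability $12\eta$. On the other hand, a shared element requires a sample of $p$ in $\{i:p_i\le q_i\}$ or a sample of $q$ outside this set. If $\tv(p,q)>\epsilon$, this has probability at most $s\sum_i\min\{p_i,q_i\}\le\eta$. So $O_\delta(\sqrt n)$ samples suffice for such $\epsilon$, even when $\alpha=1$.
\end{remark}

\section{Identity and uniformity testing}\label{sec:id}

\begin{theorem}\label{thm:id}
Fix $\delta\in(0,2/3)$ and $\kappa\in(0,1)$. Let $n\ge2$, $\alpha\in[0,1]$, and $\epsilon\in(0,1)$. Write $d=\tv(q,\hp)$, $g=(d-\alpha)_+$, and $s_*=\min\{1/g^2,s_2\}$, where $1/0=\infty$.

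For all $q$ and $\hp$, there is an $(\alpha,\epsilon,\delta)$-augmented identity tester that uses $O_\delta(s_*)$ samples.

Conversely, let $q=U$, $\epsilon\le\kappa$, and $\epsilon<1-1/n$. Then $\Omega_{\delta,\kappa}(s_*)$ samples are necessary for every $\hp$ with $d\le\alpha$. For each $d$ with $\alpha<d\le\min\{\kappa,1-1/n\}$, they are necessary for some $\hp$ at distance $d$ from $U$.
\end{theorem}

The conditions involving $1-1/n$ only exclude degenerate cases, since no distribution is farther than that from $U$.

\subsection{Upper bound for identity testing}

\begin{proof}
Run Algorithm~\ref{alg} with $\alpha=0$ and confidence parameter $\delta/2$. Let the known $q$ serve as both the first distribution and the prediction, and let $p$ be the second distribution. Replace the answer \ina\ by \rej. By Proposition~\ref{prop:ub}, this tester uses $O_\delta(s_2)$ samples and satisfies Definition~\ref{def} for every $\alpha$ and $\hp$.

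If $g>0$, there is a second tester. Let $A=\{i:\hp_i>q_i\}$, so that $\hp(A)=q(A)+d$. Let $\sigma$ be the fraction of $s=\lceil2/(\delta g^2)\rceil$ samples from $p$ that lie in $A$. Answer \rej\ if $\sigma>q(A)+g/2$, and \ina\ otherwise. By Chebyshev's inequality, $|\sigma-p(A)|<g/2$ except with probability $\delta/2$. In that event, we do not reject if $p=q$. We do reject if $\tv(p,\hp)\le\alpha$, because then $p(A)\ge q(A)+g$. This tester never accepts, so it satisfies Definition~\ref{def}. Use whichever tester is cheaper.
\end{proof}

\begin{remark}\label{rem:d}
The set $A$ has $q(A)\le1-d$. Both error probabilities of the second tester are monotone in $p(A)$, so we need only consider $p(A)\le q(A)+g$. There $\Var\sigma\le(1-d+g)/s$, and $O_\delta((1-d+g)/g^2)$ samples suffice. Hence the constant in the lower bound must degrade as $d\to1$.
\end{remark}

\subsection{Lower bound for uniformity testing}

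\begin{proof}
Again let $5\gamma=1-3\delta/2$, and consider a tester that uses $s$ samples. Each of the three situations in Definition~\ref{def} can occur: take $p$ to be $\hp$, $U$, or a point mass. So $s\ge1$, as before. Suppose that $s\le c's_*$ for a sufficiently small $c'=c'(\delta,\kappa)$.

\paragraph{A far distribution that resembles $U$:} Proposition~\ref{prop:hard} with $\alpha=0$ gives a random distribution $\tilde p$ with $\tv(\tilde p,U)>\epsilon$ always and $\tv(\E\,\tilde p^{\otimes s},U^{\otimes s})\le2\gamma$.

\paragraph{A well-predicted distribution that resembles $U$:} We find $p^*$ with $\tv(p^*,\hp)\le\alpha$ and $\tv((p^*)^{\otimes s},U^{\otimes s})\le\gamma$. If $d\le\alpha$, take $p^*=U$.

Otherwise, fix a set $A$ of size $\lfloor n\min\{1/2,1-d\}\rfloor\ge1$, and let $a=|A|/n$. Then $(1-\kappa)/4\le a\le1/2$ and $a+d\le1$. For $0\le y\le d$, let $p^{(y)}$ give mass $a+y$ to $A$, and let it be uniform within $A$ and within its complement. Thus $p^{(0)}=U$ and $\tv(p^{(y)},p^{(y')})=|y-y'|$. Take $\hp=p^{(d)}$ and $p^*=p^{(g)}$, which are at distance $\alpha$. By Fact~\ref{fact:chi},
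\[
\tv\big((p^*)^{\otimes s},U^{\otimes s}\big)^2\le s\,\chi^2(p^*\|U)=\frac{sg^2}{a(1-a)}\le\frac{8c'}{1-\kappa}\le\gamma^2 .
\]

\paragraph{Deriving a contradiction:} Run the tester on samples from $U$. We bound the probability of \rej\ by Definition~\ref{def}, that of \acc\ by comparison with $\tilde p$, and that of \ina\ by comparison with $p^*$. This gives
\[
1=\Pr[\rej]+\Pr[\acc]+\Pr[\ina]\le\frac\delta2+\Big(\frac\delta2+2\gamma\Big)+\Big(\frac\delta2+\gamma\Big)=1-2\gamma,
\]
a contradiction.
\end{proof}

\appendix
\section{Useful facts}\label{app}

\begin{fact}\label{fact:chi}
Let $P_1,\dots,P_k$ and $P_1',\dots,P_k'$ be discrete distributions, with each $P_j$ of full support. Then
\[
\tv\Big(\bigotimes_jP_j',\bigotimes_jP_j\Big)^2\le\sum_j\chi^2(P_j'\|P_j).
\]
\end{fact}

\begin{proof}
Call the right side $y$. We may assume $y\le1$. The quantity $1+\chi^2(P'\|P)=\sum_xP'(x)^2/P(x)$ is multiplicative over products, so the two products have divergence at most $e^y-1\le2y$. Finally, $4\tv^2\le\chi^2$ by Cauchy--Schwarz.
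\end{proof}

\begin{fact}\label{fact:poi}
Let $N_i\sim\Poi(u_i)$ be independent, and let $W=\sum_iu_i>0$. List $N_i$ copies of each $i$ in uniformly random order. Then the list has length $\Poi(W)$ and, given its length, consists of i.i.d.\ samples from $u/W$.
\end{fact}

\begin{proof}
A particular list $(i_1,\dots,i_k)$ has probability $e^{-W}u_{i_1}\cdots u_{i_k}/k!$, which equals $\Pr[\Poi(W)=k]\prod_{j=1}^k(u_{i_j}/W)$.
\end{proof}

\end{document}
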